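\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\Omega}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{prop}{Proposition}

\title{\LARGE\bf A Sharp Separation Principle for Almost Global Stability, with Application to Velocity-Free Attitude Control on SO(3)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper asks when an almost globally stabilizing state feedback remains almost globally convergent once it is driven by an observer. For time-varying $C^2$ systems on manifolds, with ultimately bounded solutions and a convergent observer, one inequality is sufficient: the local exponential rate of the observer exceeds the fastest contraction rate of the state feedback loop. Nothing is assumed about the structure of the exceptional set. The inequality is sharp. For any rigid body and any smooth angular velocity observer with a dominant real mode at rest, we construct a smooth, time-invariant, almost globally stabilizing attitude controller that fails with this observer on an open set of initial conditions. Its contraction rate exceeds the rate of that mode by an arbitrarily small amount. We also remove the inertia ratio condition from the separation property of Wu and Lee, and make that property almost global.
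\end{abstract}

\section{Introduction}

Attitude controllers are usually designed as if the angular velocity were measured. When gyros are unavailable, an estimate is substituted, and stability is expected to survive by a separation principle. On $\SO$, smooth feedback cannot be globally asymptotically stabilizing. The property that has to survive is therefore \emph{almost} global stability, which allows an exceptional set of measure zero.

This question has mostly been treated one controller at a time. Salcudean introduced an angular velocity observer and conjectured the stability of the combined system~\cite{Sal}. Separation properties for proportional-derivative (PD) controllers were later obtained with switching, smooth and hybrid observers~\cite{CA,ATM,BAT}. Wu and Lee~\cite{WL} designed a smooth observer on $\SO$ and showed local exponential stability with a PD tracking controller. They assumed a bound on the ratio of the principal moments of inertia, and left its removal open. A globally convergent smooth observer is given in~\cite{FB}.

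The general theory covers other situations. If the state feedback is globally stabilizing and the solutions are bounded, the speed of the observer is irrelevant~\cite{SS}; see~\cite{GPKB} for contracting systems. High-gain results recover a prescribed compact part of the region of attraction~\cite{TP,AK}, so at any fixed gain they leave out a set of positive measure. Results on almost global cascades require almost input-to-state stability~\cite{Ang}, a strict Lyapunov function with exponentially unstable undesired equilibria~\cite{AP}, or a chain recurrent set made of hyperbolic equilibria~\cite{WKK}.

Compared with these works, we make no structural assumption on the exceptional set, and the estimation error may depend on the plant state. The contributions are as follows.
\begin{enumerate}[(i)]
\item For $C^2$ systems with ultimately bounded solutions, a convergent observer preserves almost global convergence if its rate $\lam$ exceeds the contraction rate $\mu$ of the state feedback loop (Proposition~\ref{prop:sep}). In particular, every almost globally stabilizing attitude tracking controller with this regularity and boundedness works with the observer of~\cite{WL} at a finite gain (Proposition~\ref{prop:gain}).
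\item Without a rate condition the principle is false, even for a rigid body under smooth time-invariant feedback with hyperbolic equilibria. This holds for every smooth observer with a dominant real mode at rest (Proposition~\ref{prop:fail}). Moreover, $\lam>\mu$ cannot be replaced by $\lam>c\mu$ for any $c<1$ (Proposition~\ref{prop:sharp}).
\item The observer and PD controller of~\cite{WL} form an almost globally asymptotically stable loop for every inertia matrix, all positive scalar gains and every reference of bounded rate (Proposition~\ref{prop:PD}).
\end{enumerate}
Thus the rule that an observer should be faster than its controller, which only concerns performance in linear theory, is a sharp condition for almost global stability. Items (i) and (ii) are the main results; (iii) uses standard Lyapunov arguments.

Several tools come from dynamical systems. A rate condition of the same form gives shadowing of individual trajectories~\cite{Hir,BH}. It does not by itself prevent an open set from being shadowed by exceptional trajectories, and for this we adapt the Jacobian comparison used for the absolute continuity of stable foliations~\cite{PS}. That vanishing perturbations can sustain motion along a cycle of connecting orbits is known~\cite{Thi}. Nonorientable homoclinic loops and Melnikov integrals are surveyed in~\cite{HS}.

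Section II recalls the dynamics and the observer. Section III gives the separation principle, and Section IV applies it to attitude tracking. The counterexample is constructed in Section V.

\section{Attitude Dynamics and Observer}

Let $R\in\SO$ be the attitude of a rigid body. Let $\W$, $J_0$ and $u$ be its angular velocity, inertia matrix and control moment in the body-fixed frame. Then
\begin{gather}
J_0\dot\W=J_0\W\times\W+u,\qquad \dot R=R\hat\W,\label{eq:eom}
\end{gather}
where $\hat xy=x\times y$, and $\vee$ denotes the inverse of the hat map. Put $J=RJ_0R^\T$ and $\omega=R\W$. The observer of~\cite{WL} is
\begin{align}
\tfrac{d}{dt}(J\bar\omega)&=Ru+\tfrac12k_EJ^{-1}e_{R_E},\nonumber\\
\dot{\bar R}&=\big[Q_E^\T(\bar\omega+k_vJ^{-1}e_{R_E})\big]^\wedge\bar R.\label{eq:obs}
\end{align}
Here $k_E,k_v>0$, $Q_E=R\bar R^\T$, and $e_{R_E}=\frac12(Q_EG_E-G_EQ_E^\T)^\vee$ for a diagonal matrix $G_E$ with distinct positive entries. With $p=J(\omega-\bar\omega)$, the estimation error obeys
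\begin{align}
\dot Q_E&=\big[J^{-1}(p-k_ve_{R_E})\big]^\wedge Q_E,\nonumber\\
\dot p&=-\tfrac12k_EJ^{-1}e_{R_E}.\label{eq:err}
\end{align}
The controller receives $\bar\W=R^\T\bar\omega=\W+\ep$, where $\ep=-J_0^{-1}R^\T p$.

The equilibria of \eqref{eq:err} are $(D_i,0)$, where $D_0=I$ and $D_1,D_2,D_3$ are the half turns about the coordinate axes. Writing $Q_E=\exp(\hat\eta)D_i$, the linearization is
\begin{gather}
\dot\eta=J^{-1}(p-k_vH_i\eta),\quad \dot p=-\tfrac12k_EJ^{-1}H_i\eta,\label{eq:lin}
\end{gather}
with $H_i=\frac12(\tr[D_iG_E]I-D_iG_E)$. These matrices are diagonal and invertible. The matrix $H_0$ is positive definite, and each of the others has a negative entry.

\begin{prop}\label{prop:obs}
Let $R(t)$ be any continuous attitude history.
\begin{enumerate}[(i)]
\item There are quadratic forms $V_i(\eta,p)$ and $c_0>0$, independent of $R(\cdot)$, such that $\dot V_i\le-c_0\|(\eta,p)\|^2$ along \eqref{eq:lin}. The form $V_0$ is positive definite, and the others take negative values.
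\item Every solution of \eqref{eq:err} is bounded. If $R(t)$ is defined for all $t\ge0$, the solution converges to some $(D_i,0)$, and $p\in L^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $V_i=\|p\|^2+\frac12k_E\eta^\T H_i\eta-c\,\eta^\T p$. Along \eqref{eq:lin},
\begin{align*}
\dot V_i={}&-k_Ek_v(H_i\eta)^\T J^{-1}H_i\eta-c\,p^\T J^{-1}p\\
&+c\,O(\|\eta\|^2+\|\eta\|\|p\|).
\end{align*}
The eigenvalues of $J$ are constant, so (i) holds for small $c>0$.

As in~\cite{WL}, the function $\|p\|^2+\frac12k_E\tr[G_E(I-Q_E)]$ has derivative $-k_Ek_ve_{R_E}^\T J^{-1}e_{R_E}$. Hence $p$ and $\dot Q_E$ are bounded, and $e_{R_E}\in L^2$. By Barbalat's lemma $e_{R_E}\to0$, so $Q_E\to D_i$ for some $i$, and $\dot p\to0$. Integrating the first equation of \eqref{eq:err} over $[t,t+1]$ gives $(\int_t^{t+1}J^{-1}ds)\,p(t)\to0$. The matrix is uniformly positive definite, so $p\to0$. For large $t$, the inequality in (i) holds along the nonlinear solution with $c_0/2$ in place of $c_0$. Since $V_i$ stays bounded, $p\in L^2$.
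\end{proof}

\section{Almost Global Separation Principle}

\subsection{Contraction Rate and Observer Rate}

A plant driven by a controller and an observer can be written as
\begin{gather}
\dot x=f(t,x,e),\quad \dot e=g(t,x,e),\quad g(t,x,0)=0.\label{eq:sys}
\end{gather}
The state $x$ lies in a complete Riemannian manifold $M$. The estimation error $e$ lies in a second manifold, which is identified with a Euclidean space near $e=0$. We assume that $f$ and $g$ are \emph{uniformly $C^2$}: they and their derivatives in $(x,e)$ up to order two are continuous, and are bounded on compact sets uniformly in $t\ge0$.

The state feedback loop $\dot y=f(t,y,0)$ is called the \emph{nominal} system. An equilibrium is \emph{almost globally asymptotically stable} (AGAS) if it is uniformly locally asymptotically stable and, from each initial time, attracts all initial states outside a null set.

Let $U\subset M$ be open and relatively compact. Along a nominal arc $y:[s,t]\to U$, let $\xi$ solve the nominal variational equation, and let $\varepsilon$ solve $\dot\varepsilon=\partial_eg(t,y,0)\varepsilon$. Consider the bounds
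\begin{align}
\|\xi(t)\|&\ge C^{-1}e^{-m(t-s)}\|\xi(s)\|,\label{eq:mu}\\
\|\varepsilon(t)\|&\le Ce^{-l(t-s)}\|\varepsilon(s)\|.\label{eq:lam}
\end{align}
The \emph{contraction rate} $\mu(U)$ is the infimum of those $m\ge0$ for which \eqref{eq:mu} holds on all such arcs with one constant $C$. The \emph{observer rate} $\lam(U)$ is the corresponding supremum of $l$ in \eqref{eq:lam}. Neither depends on the metric, and $\mu(U)$ is finite. It can often be bounded by eigenvalues.

\begin{prop}\label{prop:mu}
Let the nominal system be time-invariant. Suppose that its only recurrent orbits in $\overline U$ are finitely many equilibria, whose eigenvalues have real parts at least $-m$, with $m\ge0$. Then $\mu(U)\le m$.
\end{prop}

\begin{proof}
Let $c(y)=\max_{\|\xi\|=1}\langle-\nabla_\xi f,\xi\rangle$, so that $\frac{d}{dt}\log\|\xi\|\ge-c(y)$. Given $\delta>0$, choose the metric so that $c\le m+\delta$ at the equilibria. Suppose that the mean of $c$ exceeds $m+2\delta$ on arbitrarily long arcs in $U$. A weak limit of their occupation measures is an invariant probability measure on $\overline U$ with $\int c\ge m+2\delta$. By Poincar\'e recurrence it is carried by the equilibria, a contradiction. Hence $\mu(U)\le m+2\delta$.
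\end{proof}

\subsection{Separation Property}

The central estimate says that a fast observer cannot detain much more volume than the state feedback does.

\begin{prop}\label{prop:vol}
Let $K\subset U$ be compact, and let $\lam(U)>\mu(U)$. There are $r,T,C>0$ with the following property. For $s\ge0$, an integer $n\ge1$ and $\|e_0\|\le r$, let $S_n$ be the set of $x_0$ for which the solution of \eqref{eq:sys} from $(x_0,e_0)$ at time $s$ has $x\in K$ on $[s,s+nT]$. Let $N_n$ be the set of nominal states at time $s$ whose solutions stay in $U$ on that interval. Then
\begin{gather}
\vol(S_n)\le \exp(C\|e_0\|)\,\vol(N_n).\label{eq:vol}
\end{gather}
\end{prop}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Now let $x_*$ be an AGAS equilibrium of the nominal system. By the converse Lyapunov theorem~\cite[Theorem 4.16 and Lemma 9.3]{Kha}, there is an open ball $B$ about $x_*$, depending only on the nominal system, with the following property: if $e(t)\to0$ and $x(t)\in B$ at arbitrarily late times, then $x(t)\to x_*$.

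\begin{prop}[Separation principle]\label{prop:sep}
Let \eqref{eq:sys} be uniformly $C^2$, let $x_*$ be AGAS for the nominal system, and let $K_0\subset M$ be compact. Suppose that
\begin{gather}
\lam(U)>\mu(U)\label{eq:gap}
\end{gather}
for some relatively compact open set $U\supset K_0\setminus B$. Then, for each initial time, the initial conditions $(x,e)$ for which
\begin{gather*}
e(t)\to0,\quad x(t)\in K_0\text{ for all large }t,\quad x(t)\not\to x_*
\end{gather*}
form a null set. In particular, if almost every solution has the first two properties, then almost every solution converges to $(x_*,0)$.
\end{prop}

\begin{proof}
Put $K=K_0\setminus B$. Shrinking $U$ preserves \eqref{eq:gap}, so we may assume $x_*\notin\overline U$. For each $s$, the sets $N_n$ decrease and have finite volume. Their intersection is null because $x_*$ is AGAS. Hence $\vol(N_n)\to0$. By \eqref{eq:vol} and Fubini's theorem, the set $Z_s$ of states at time $s$ with $\|e(s)\|\le r$ and $x(t)\in K$ for all $t\ge s$ is null.

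A solution with the three listed properties eventually avoids $B$, so it passes through $Z_s$ for some integer $s$. Flow maps are diffeomorphisms between open sets. The initial conditions of such solutions therefore lie in a countable union of null sets.
\end{proof}

The exceptional set of the nominal system may contain degenerate equilibria, cycles or chaotic invariant sets. Condition \eqref{eq:gap} is needed only away from $x_*$, so the closed-loop poles at the target may be arbitrarily fast.

\section{Velocity-Free Attitude Tracking}

Let the reference satisfy $\dot R_d=R_d\hat\W_d$, where $\W_d$ is $C^1$ and bounded. The tracking error is $x=(Q,e_\W)$, with $Q=R^\T R_d$ and $e_\W=\W-Q\W_d$, and the target is $x_*=(I,0)$.

\subsection{General Controllers}

Assume in this subsection that $\dot\W_d$ is also bounded. A controller $\kappa(t,R,\W)$ is \emph{admissible} if the following hold.
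\begin{enumerate}[(a)]
\item It is uniformly $C^2$.
\item The target is AGAS under $u=\kappa(t,R,\W)$.
\item Under $u=\kappa(t,R,\W+\ep(t))$ with $\ep$ bounded and measurable, solutions exist for all future times. There is a constant $\W_M$ such that $\limsup\|\W\|<\W_M$ whenever $\ep\to0$.
\end{enumerate}
For example, (c) holds if $\kappa+k\W$ is bounded for some $k>0$, as one sees from the kinetic energy.

\begin{prop}\label{prop:gain}
Fix $J_0$, $G_E$, $k_v$, $k_E$ and an admissible controller $\kappa$. Apply $u=\kappa(t,R,\bar\W)$, using the observer \eqref{eq:obs} with gains $(\ell k_v,\ell^2k_E)$. For all sufficiently large $\ell$, the zero equilibrium of the tracking and estimation errors is AGAS.
\end{prop}

\begin{proof}
The error $e=(Q_E,p/\ell)$ satisfies \eqref{eq:err} with the original gains and the right-hand sides multiplied by $\ell$. By Proposition~\ref{prop:obs}(i), the zero error is locally exponentially stable uniformly in $R(\cdot)$, with rate at least a constant multiple of $\ell$. Together with a local Lyapunov function for the nominal system, this gives uniform local asymptotic stability of the combined system.

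By (c) and Proposition~\ref{prop:obs}(ii), $e$ converges to some $(D_i,0)$, and $x$ eventually stays in a compact set $K_0$ independent of $\ell$. Condition \eqref{eq:gap} holds for large $\ell$. By Proposition~\ref{prop:sep}, it remains to show that the solutions with $i\ne0$ form a null set.

Regard $x$ as a vector in $\R^{12}$. Take two solutions that, for all $t\ge s$, have $x\in K_0$ and $e$ within distance $r$ of $(D_i,0)$. For small $r$, their differences satisfy
\begin{align*}
\|\delta\dot x\|&\le L\|\delta x\|+C\|\delta e\|,\\
\tfrac{d}{dt}V_i(\delta e)&\le-c_0\ell\|\delta e\|^2+Cr\|\delta e\|(\|\delta e\|+\|\delta x\|).
\end{align*}
Here $L$ is one plus a Lipschitz constant of the nominal field on $K_0$, and only $C$ depends on $\ell$. Choose $v$ with $|V_i(e)|\le v\|e\|^2$, and put $\mathcal W=V_i(\delta e)+\vartheta^2\|\delta x\|^2$ with $0<\vartheta<1$. Wherever $\mathcal W<0$ we have $\vartheta^2\|\delta x\|^2\le v\|\delta e\|^2$, and therefore
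\begin{gather*}
\dot{\mathcal W}\le\big(-c_0\ell+2Lv+C'\vartheta+C'r/\vartheta\big)\|\delta e\|^2.
\end{gather*}
Take $c_0\ell>2Lv$, and then $\vartheta$ and $r$ so small that the bracket is negative. Since $\|\delta e\|^2\ge-\mathcal W/v$, a negative value of $\mathcal W$ would force $\mathcal W\to-\infty$, which is impossible.

Thus $\delta x(s)=0$ implies $V_i(\delta e(s))\ge0$. Fix a direction in $e$ on which $V_i$ is negative. Each line in that direction meets the closed set of such states at most once, so the set is null. A countable union over $s$ completes the proof.
\end{proof}

\subsection{Proportional-Derivative Controller}

For the controller used in~\cite{WL}, no condition on the gains is needed. Let $G$ be diagonal with distinct positive entries, let $e_R=\frac12(GQ^\T-QG)^\vee$, and set
\begin{align}
u={}&-k_Re_R-k_\W(\bar\W-Q\W_d)\nonumber\\
&+J_0Q\dot\W_d+Q\W_d\times J_0Q\W_d.\label{eq:PD}
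\end{align}

\begin{prop}\label{prop:PD}
For every inertia matrix and all $k_R,k_\W,k_v,k_E>0$, the zero equilibrium of the errors of \eqref{eq:eom}, \eqref{eq:obs}, \eqref{eq:PD} is AGAS and locally exponentially stable.
\end{prop}

\begin{proof}
The tracking errors satisfy $\dot Q=-\hat e_\W Q$ and
\begin{gather}
J_0\dot e_\W=-k_Re_R-k_\W e_\W+\hat\chi e_\W-k_\W\ep,\label{eq:track}
\end{gather}
where $\chi=J_0e_\W+(2J_0-\tr[J_0]I)Q\W_d$. The derivative of $\frac12e_\W^\T J_0e_\W+\frac12k_R\tr[G(I-Q)]$ is at most $\frac12k_\W(\|\ep\|^2-\|e_\W\|^2)$. By Proposition~\ref{prop:obs}, solutions exist for all time and $\ep\in L^2$. Hence $e_\W$ is bounded and square integrable, and $e_\W\to0$ by Barbalat's lemma. Integrating \eqref{eq:track} over $[t,t+1]$ gives $e_R\to0$. So every solution converges to one of the sixteen equilibria with $Q=D_j$ and $Q_E=D_i$.

Near such an equilibrium write $Q=\exp(-\hat\zeta)D_j$. To first order, $\dot\zeta=e_\W$ and $e_R=H\zeta$, where $H=\frac12(\tr[D_jG]I-D_jG)$ is invertible. Put
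\begin{align*}
V={}&\tfrac12e_\W^\T J_0e_\W+\tfrac12k_R\zeta^\T H\zeta\\
&+c\,(H\zeta)^\T J_0e_\W+\Lambda V_i(\eta,p).
\end{align*}
Along the linearized system, the first three terms have derivative
\begin{align*}
&-k_\W\|e_\W\|^2-ck_R\|H\zeta\|^2\\
&+c\,O(\|e_\W\|^2+\|\zeta\|\|e_\W\|)+O(\|(\zeta,e_\W)\|\|p\|).
\end{align*}
For small $c$ and then large $\Lambda$, $\dot V$ is negative definite uniformly in $t$. The same holds when $V$ is evaluated on the difference of two nonlinear solutions in a small neighborhood of the equilibrium.

If $i=j=0$, then $V$ is positive definite, which gives exponential stability. Otherwise $V$ has a negative direction. As in the preceding proof, two solutions that stay in the neighborhood for all $t\ge s$ cannot differ in that direction at time $s$. Hence the fifteen undesired equilibria attract only a null set.
\end{proof}

The inertia ratio does not appear because the cross term of $V_i$ pairs $p$ with $\eta$, whereas the one in~\cite{WL} pairs $p$ with $e_{R_E}$.

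\section{Counterexample and Sharpness}

Let the reference $R_d$ be constant. Consider any observer whose error is described near $e=0$ by
\begin{gather*}
\dot e=g(R,\W,u,e),\qquad \bar\W-\W=\ep(R,\W,e),
\end{gather*}
where $g$ and $\ep$ are smooth and vanish at $e=0$. We say that it has a \emph{dominant real mode} of rate $\lam>0$ at $R_*$ if the following holds at $R=R_*$, $\W=u=0$, $e=0$. The matrix $A_*=\partial_eg$ has the simple eigenvalue $-\lam$, all its other eigenvalues have smaller real part, and the eigenvector $e_*$ satisfies $\ep_*:=(\partial_e\ep)e_*\ne0$.

\begin{prop}\label{prop:fail}
Let $J_0$ be arbitrary, and let the observer have a dominant real mode of rate $\lam$ at some $R_*\ne R_d$. For every $\mu>\lam$ and every neighborhood $\mathcal N$ of $R_*$, there is a $C^\infty$ time-invariant admissible controller $\kappa(R,\W)$ with the following properties.
\begin{enumerate}[(i)]
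\item The state feedback loop has finitely many equilibria, all hyperbolic, and $\mu(U)<\mu$ for every bounded open set $U$.
\item Under $u=\kappa(R,\bar\W)$, there is a nonempty open set of initial conditions for which $e\to0$ exponentially, but $R(t)\in\mathcal N$ for all $t\ge0$. This set contains points with arbitrarily small estimation error.
\end{enumerate}
\end{prop}

The controller contains a homoclinic loop with a half twist. A nominal trajectory that follows the loop returns on the opposite side of the stable manifold of the saddle, and then escapes. The estimation error decays more slowly than this offset, and pushes the trajectory back across on every turn.

\subsection{A Twisted Loop}

We use the following gluing operation. Suppose that two vector fields both point outward along the boundary of a compact domain. A convex combination in a thin outer collar gives a smooth field that equals the first inside and the second beyond the collar. Every orbit in the collar crosses it outward.

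\begin{prop}\label{prop:loop}
For any $a,m>0$, there are a smooth vector field $Y$ on $\R^3$ and a smoothly embedded closed ball $\D$ such that:
\begin{enumerate}[(i)]
\item $Y$ points outward on $\partial\D$, and every forward orbit that stays in $\D$ converges to one of finitely many equilibria. These are hyperbolic, none is a sink, and their eigenvalues are real and at least $-m$.
\item Writing $q=(q_1,q_s)\in\R\times\R^2$, we have $Y=(aq_1,-mq_s)$ on the box $\{|q_1|\le2,\ \|q_s\|\le2\}\subset\D$. The orbit $\gamma$ with $\gamma(0)=(1,0)$ tends to the origin as $t\to\pm\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
By rescaling time we may take $m=2$. Choose three smooth functions.
\begin{itemize}
\item $A$ is $8$-periodic, negative on $(-1,1)$ and positive on $(1,7)$. It equals $-2(\theta+1)$ near $\theta=-1$, and $A'(1)>0$.
\item $h$ is even and vanishes near $0$. It satisfies $0\le h(y)\le y^2$, and $h(y)=y^2$ for $|y|\ge1$.
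\item $\beta\ge0$ is supported in $(2,3)$ and has integral one.
\end{itemize}
On $[-4,4]\times\R^2$, with $(4,y,z)$ identified with $(-4,-y,-z)$, define
\begin{align}
\dot\theta&=A(\theta)+h(y),\nonumber\\
\dot y&=ay+\beta(\theta)(Ly-y_0)\dot\theta,\label{eq:torus}\\
\dot z&=z\big(A'(\theta)+h(z)\big),\nonumber
\end{align}
where $L>0$ and $y_0$ are chosen below. The field respects the identification. Its equilibria are $(-1,0,0)$, $(-1,0,\pm\sqrt2)$ and the source $(1,0,0)$. The first has eigenvalues $-2,a,-2$, and the field is linear near it. The next two have eigenvalues $-2,a,4$.

The $(\theta,y)$ subsystem is independent of $z$. In the strip $|\theta|\le2$ we have $\dot y=ay$, so every orbit with $y\ne0$ leaves the strip through $\theta=2$. Let the unstable branches of the saddle $(-1,0)$ leave at $y=\pm y_1$, with $y_1>0$. Planar orbits do not cross. Hence an orbit entering at $(-2,v)$, $v\neq0$, leaves at a height $S(v)$ of the same sign, with
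\begin{gather*}
|S(v)|>\max\{|v|,y_1\}.
\end{gather*}

Let $\Gamma$ be the transition map, from $\theta=2$ to $\theta=6$, of
\begin{gather*}
\frac{dy}{d\theta}=\frac{ay}{A+h}+\beta(\theta)(Ly-y_0).
\end{gather*}
The $y$-derivative of the first term is bounded by a constant $C$. Hence $\Gamma'\ge e^{L-4C}$ and $\partial\Gamma/\partial y_0\le-e^{-4C}$. Choose $L$ so that $\Gamma'\ge2$, and then $y_0$ so that $\Gamma(y_1)=0$. The upper unstable branch is now a homoclinic loop.

Because of the twist, successive heights at $\theta=-2$ obey $v_{n+1}=-\Gamma(S(v_n))$. If $v_n>0$, then $v_{n+1}<0$ and $|v_{n+1}|\ge2(v_n-y_1)$. If $v_n<0$, then $v_{n+1}\ge\max\{4y_1,2|v_n|\}$. Thus $|v_n|\to\infty$ as soon as one $v_n$ is nonzero. A bounded forward orbit therefore eventually lies on $y=0$, and $\theta\to\pm1$. Then $z$ solves a scalar asymptotically autonomous equation whose limit has isolated zeros, so it converges to one of them.

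The function $y^2+z^2$ is increasing wherever it is large. So \eqref{eq:torus} points outward on the boundary of a large sublevel set, which is a solid torus. On $\R^3$, with $\varrho^2=x_1^2+x_2^2$, consider the field
\begin{gather*}
\big((\varrho^2-1)x_1,\ (\varrho^2-1)x_2,\ x_3\big).
\end{gather*}
It points out of the solid torus $(\varrho-1)^2+x_3^2\le\frac14$ and out of the ball $\|x\|\le3$. An orbit outside this torus either leaves the ball or converges to the origin, where the eigenvalues are $-1,-1,1$. Gluing \eqref{eq:torus} into the torus gives (i).

Finally, the coordinates $(y,\theta+1,z)$ on a small neighborhood of the saddle extend to a diffeomorphism of $\R^3$. Applying it, followed by a dilation, gives (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\emph{Step 1: Parameters.} Take $m=1$ and $0<a<\frac12$ with $(1+a)/(1-2a)<\mu/\lam$. Let $Y$ and $\gamma$ be given by Proposition~\ref{prop:loop}. Let the row vector $\psi$ solve $\dot\psi=-\psi\,DY(\gamma)$, with $\psi(t)=(e^{-at},0)$ for large $t$. The product $\psi\dot\gamma$ is constant, and it vanishes for large $t$. Hence $\psi(0)\ne0$ has zero first component, and $\psi(t)=e^{mt}\psi(0)$ for $t\le0$.

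For $0<l<m<k$, define
\begin{align*}
N(t)&=\int_0^\infty e^{-(k-l)r}\big(DY(\gamma(t-r))-kI\big)\,dr,\\
\mathcal M(l,k)&=\int_{-\infty}^{\infty}e^{-lt}\psi(t)N(t)\,dt.
\end{align*}
The row vector $\mathcal M$ is analytic in $(l,k)$. The half line $t\le0$ contributes
\begin{gather*}
-\frac{m+k}{(k-l)(m-l)}\,\psi(0).
\end{gather*}
This is unbounded as $l\uparrow m$ with $k$ fixed, while the remaining part stays bounded. So $\mathcal M\ne0$ on a dense set. Pick such a pair with $1-2a<l<1-a$ and $1<k<1+a$.

Now multiply $Y,a,m,l,k$ by $\lam/l$. This is a change of time scale, after which $l=\lam$, $\mathcal M\ne0$ and
\begin{gather}
\lam+a<m<k<\mu.\label{eq:order}
\end{gather}
Choose $b\in\R^3$ with $\mathcal Mb>0$, and an invertible matrix $P$ with $Pb=\ep_*$.

\emph{Step 2: The controller.} For small $\sigma>0$, embed $\D$ in $\mathcal N\setminus\{R_d\}$ by $R=R_*\exp(\sigma\widehat{Pq})$. The negative gradient field of $\tr[G(I-R^\T R_d)]$ has four hyperbolic equilibria: the sink $R_d$, two saddles and a source. Scale it so that its eigenvalues are at least $-m$. By the disc theorem~\cite[Ch.~8]{DT}, a diffeomorphism fixing $R_d$ carries a small superlevel ball about the source onto the image of $\D$. Transport the gradient field by it, and glue in $Y$.

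The result is a smooth system $\dot R=R\widehat{X(R)}$. Each of its orbits converges to one of finitely many hyperbolic equilibria, and $R_d$ is the only sink. Hence $R_d$ is AGAS. By Proposition~\ref{prop:mu}, the contraction rate on $\SO$ is at most $m$.

We lift this system to the dynamics in the standard way (see~\cite{Kva} and its references). Let $DX(R)\W$ be the derivative of $X$ in the direction $R\hat\W$, and set
\begin{align*}
\kappa(R,\W)={}&\W\times J_0\W\\
&+J_0\big[DX(R)\W-k(\W-X(R))\big].
\end{align*}
Put $w=\W-X(R)$. Under $u=\kappa(R,\bar\W)$ with $\bar\W=\W+\ep$,
\begin{align}
\dot R&=R\,(X(R)+w)^\wedge,\nonumber\\
\dot w&=-kw+(DX(R)-kI)\ep\label{eq:w}\\
&\quad+J_0^{-1}(\bar\W\times J_0\bar\W-\W\times J_0\W).\nonumber
\end{align}
Since $\|\dot w+kw\|\le C\|\ep\|(1+\|w\|+\|\ep\|)$, condition (c) holds. If $\ep=0$, then $\dot w=-kw$ with $k>m$. Proposition~\ref{prop:sep}, applied to $(x,e)=(R,w)$, shows that the sink $(R_d,0)$ is AGAS. So $\kappa$ is admissible.

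Recurrent orbits of the state feedback loop lie in $w=0$, so they are equilibria. Their eigenvalues are those of $X$ together with $-k$. Proposition~\ref{prop:mu} gives $\mu(U)\le k<\mu$, which shows (i).

\emph{Step 3: Scaled equations.} Write $e=\sigma Ee_*+e'$, where $e'$ lies in the complementary invariant subspace of $A_*$. On that subspace use a Euclidean norm in which $A_*$ contracts at a rate greater than $\lam$. Write $w=\sigma EP\nu$, and put
\begin{gather*}
W=1+\max_{q\in\D}\frac{\|(DY(q)-kI)b\|}{k-\lam}.
\end{gather*}
Consider the region
\begin{gather}
q\in\D,\ \ 0<E<1,\ \ \|e'\|<\sigma^{3/2}E,\ \ \|\nu\|<W.\label{eq:region}
\end{gather}
There $R-R_*$, $\W$, $u$ and $e$ are $O(\sigma)$, and $DX=P\,DY(q)P^{-1}+O(\sigma)$. Consequently $\dot e=A_*e+O(\sigma\|e\|)$ and $\ep=\sigma E(Pb+O(\sqrt\sigma))$. Substitution in \eqref{eq:w} yields
\begin{align}
\dot q&=Y(q)+E\,(\nu+O(\sigma)),\nonumber\\
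\dot\nu&=-(k-\lam)\nu+(DY(q)-kI)b+O(\sqrt\sigma),\label{eq:scaled}\\
\dot E&=-(\lam+O(\sigma))E.\nonumber
\end{align}
For small $\sigma$, the norm of $\nu$ decreases at $\|\nu\|=W$. When the ratio $\|e'\|/(\sigma E)$ equals $\sqrt\sigma$, its derivative is at most $-c\sqrt\sigma+O(\sigma)<0$. Thus \eqref{eq:region} persists, and $e$ decays exponentially, as long as $q\in\D$.

\emph{Step 4: A returning open set.} Put $\nu_*=N(0)b$, and let $\zeta_*$ be its last two components divided by $m-\lam$. Let $\xi$ solve
\begin{gather}
\dot\xi=(DY(\gamma)+\lam I)\xi+N(t)b,\quad \xi(0)=(0,\zeta_*).\label{eq:xi}
\end{gather}
Then $\frac{d}{dt}(e^{-\lam t}\psi\xi)=e^{-\lam t}\psi Nb$, and $\psi(0)\xi(0)=\int_{-\infty}^0e^{-\lam t}\psi Nb\,dt$. It follows that
\begin{gather*}
\lim_{t\to\infty}e^{-(a+\lam)t}\xi_1(t)=\mathcal Mb>0.
\end{gather*}
Set $c_1=4W/a$. Fix $\tau>0$ such that $\gamma_1(\tau)=0$, $\|\gamma_s(\tau)\|<\frac12$ and $\xi_1(\tau)>c_1$. Set $c_2=\xi_1(\tau)+1$. Let $\mathcal O$ be the open subset of \eqref{eq:region} on which
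\begin{gather*}
c_1E<q_1<c_2E,\qquad \|q_s\|<1,\qquad E<E_0.
\end{gather*}
We claim that, for small $\sigma$ and $E_0$, every solution starting in $\mathcal O$ returns to $\mathcal O$ after a time greater than $\tau$, with $q\in\D$ throughout. Below, $o(1)$ denotes terms that tend to zero with $(\sigma,E_0)$, uniformly over $\mathcal O$.

First consider the passage near the saddle, and let $E_{\rm in}$ be the initial value of $E$. In the box, $|\dot q_1-aq_1|\le2WE$, and $\|q_s\|<1$ persists. Since $E$ decreases, the inequality $q_1>c_1E$ persists as well, and $\dot q_1\ge aq_1/2$. Hence $q_1$ reaches $1$ after a finite time $T_1$. The upper bound on $\dot q_1$ gives
\begin{gather}
1\le(c_2+2W/a)E_{\rm in}\,e^{aT_1}.\label{eq:dwell}
\end{gather}
In particular, $T_1\to\infty$ as $E_0\to0$. During the passage, \eqref{eq:scaled} gives $\|\nu-\nu_*\|\le Ce^{-(k-\lam)t}+C\sqrt\sigma$. The ratio $\zeta=q_s/E$ satisfies
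\begin{gather*}
\dot\zeta=-(m-\lam+O(\sigma))\zeta+\nu_s+O(\sigma),
\end{gather*}
and $\|\zeta(0)\|\le1/E_{\rm in}\le Ce^{aT_1}$ by \eqref{eq:dwell}. Using \eqref{eq:order}, we obtain
\begin{gather*}
\|\zeta(T_1)-\zeta_*\|\le Ce^{-(m-\lam-a-C\sigma)T_1}+C\sqrt\sigma=o(1).
\end{gather*}

Next consider the excursion along the loop, restarting the clock when $q_1=1$. We have just shown that the pair $((q-\gamma)/E,\ \nu)$ starts within $o(1)$ of $(\xi(0),N(0)b)$. The pair $(\xi,Nb)$ solves the linear system formed by \eqref{eq:xi} and
\begin{gather*}
\dot Nb=-(k-\lam)Nb+(DY(\gamma)-kI)b.
\end{gather*}
By \eqref{eq:scaled} and Taylor's formula, the first pair solves the same system up to an error $O(E_0+\sqrt\sigma)$ while it stays bounded. By Gronwall's inequality, the two pairs differ by $o(1)$ on $[0,\tau]$. Thus $q$ stays within $O(E_0)$ of $\gamma$, and hence inside $\D$. At time $\tau$ we have $q_1/E=\xi_1(\tau)+o(1)\in(c_1,c_2)$ and $\|q_s\|<1$. This proves the claim.

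By induction, solutions from $\mathcal O$ keep $q\in\D$, and so $R\in\mathcal N$, for all time. The value of $E$ can be arbitrarily small on $\mathcal O$, which shows (ii).\hfill$\blacksquare$

\subsection{Sharpness of the Rate Condition}

We return to the observer \eqref{eq:obs}. Choose $R_*\ne R_d$ at which $J=\diag[J_1,J_2,J_3]$, and write $H_0=\diag[h_1,h_2,h_3]$. At $R_*$, system \eqref{eq:lin} with $i=0$ splits into three planar systems, with characteristic equations
\begin{gather*}
(J_js)^2+k_vh_jJ_js+\tfrac12k_Eh_j=0.
\end{gather*}
If $k_v^2\min_jh_j>2k_E$, all roots are real, and the slow ones are $-\lam_j$, where
\begin{gather}
\lam_j=\frac{k_E}{J_j\big(k_v+\sqrt{k_v^2-2k_E/h_j}\,\big)}.\label{eq:rates}
\end{gather}
Their eigenvectors have $p\ne0$. The $h_j$ are distinct. Hence the $\lam_j$ are distinct for a spherical body, and also for any body when $k_E/k_v^2$ is small. In both cases the observer has a dominant real mode of rate $\lam=\min_j\lam_j$.

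\begin{prop}\label{prop:sharp}
Consider the observer \eqref{eq:obs}.
\begin{enumerate}[(i)]
\item Let $J_0$ be arbitrary and $k_E/k_v^2$ sufficiently small. For every $\ell>0$, there is an admissible controller for which the loop with gains $(\ell k_v,\ell^2k_E)$ is not AGAS.
\item Let $J_0$ be a multiple of the identity, let $k_v^2\min_jh_j>2k_E$, and let $\lam=\min_j\lam_j$. The loop is AGAS for every admissible controller whose contraction rate on bounded sets is less than $\lam$. This statement is false with any larger number in place of $\lam$.
\end{enumerate}
\end{prop}

\begin{proof}
The scaling by $\ell$ preserves $k_E/k_v^2$, so both negative statements follow from Proposition~\ref{prop:fail}. In (ii), system \eqref{eq:err} is independent of the motion, and its rate at zero error is $\lam$. Its three undesired equilibria are hyperbolic and unstable by Proposition~\ref{prop:obs}(i), so they attract a null set of initial errors. Proposition~\ref{prop:sep} gives almost global convergence, and local stability follows as in Proposition~\ref{prop:gain}.
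\end{proof}

The gain in Proposition~\ref{prop:gain} must therefore depend on the controller in general. Sharpness here concerns the class of all controllers with a given contraction rate. A particular controller may tolerate slower observers, as Proposition~\ref{prop:PD} shows, and the homoclinic loop used above is not generic. The borderline case $\lam=\mu$ is not decided here, and Proposition~\ref{prop:fail} does not cover observers whose slowest modes are oscillatory.

\appendix[Proof of Proposition~\ref{prop:vol}]

We follow a solution of \eqref{eq:sys} forward for the time $nT$, and then follow the nominal flow backward. The resulting map is shown to be injective and almost volume preserving, uniformly in $n$.

\emph{Preliminary bounds.} Choose $\mu(U)<m<l<\lam(U)$, and $C\ge1$ satisfying \eqref{eq:mu} and \eqref{eq:lam}. Take $T$ so large that $\alpha=C^{-1}e^{-mT}\le1$ satisfies $Ce^{-lT}\le\alpha/8$. Let $t_j=s+jT$. Let $(F_j,G_j)$ be the flow map of \eqref{eq:sys} from $t_j$ to $t_{j+1}$, and let $F_j^0=F_j(\cdot,0)$ be the nominal flow map. All constants below are independent of $s$, $j$ and $n$.

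Fix a compact neighborhood $K'\subset U$ of $K$. Call $x$ \emph{good at step $j$} if its nominal arc on $[t_j,t_{j+1}]$ lies in $K'$. By Gronwall's inequality, there are $\rho>0$ and $L\ge1$ with the following property. If $x$ is good, $d(x',x)\le\rho$ and $\|e\|\le\rho$, then the arc from $(x',e)$ exists, its first component lies in $U$, and the first and second derivatives of $(F_j,G_j)$ at $(x',e)$ are bounded by $L$.

At $e=0$ we have $G_j=0$, $\|\partial_eG_j\|\le\alpha/8$ and $\|DF_j^0\xi\|\ge\alpha\|\xi\|$. After decreasing $\rho$ and choosing $r$ small, Taylor's formula gives, for $d(x',x)\le\rho$ and $\|e\|\le r$,
\begin{gather}
\|\partial_eG_j\|\le\alpha/4,\qquad \|\partial_xG_j\|\le L\|e\|,\label{eq:A1}\\
\|\partial_xF_j\,\xi\|\ge\tfrac23\alpha\|\xi\|,\label{eq:A2}\\
d(F_j(x,e),F_j(x',e))\ge\tfrac23\alpha\,d(x,x').\label{eq:A3}
\end{gather}
The map $F_j^0$ is injective on its whole domain. Lifting a minimizing geodesic through it gives the following fact.

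\smallskip
$(*)$ If $x$ is good and $d(y',F_j^0(x))<\alpha\rho$, then $y'$ has a unique preimage $y$, and $d(y,x)\le\alpha^{-1}d(y',F_j^0(x))$.
\smallskip

Put $\vartheta=\alpha/(6L)$. Decrease $r$ so that
\begin{gather}
Lr\le\alpha\vartheta/4,\qquad 2Lr+2r/\vartheta<\alpha\rho.\label{eq:A4}
\end{gather}
By Gronwall's inequality again, we may also assume that $x(t_j)$ is good whenever $x\in K$ on $[t_j,t_{j+1}]$ and $\|e(t_j)\|\le r$.

Fix $e_0$ with $\|e_0\|\le r$. For $x_0\in S_n$, write $(x_j,e_j)$ for the state at time $t_j$. By induction, $x_j$ is good for $j<n$, and
\begin{gather}
\|e_{j+1}\|\le\tfrac{\alpha}{4}\|e_j\|,\qquad \textstyle\sum_j\|e_j\|\le2\|e_0\|.\label{eq:A5}
\end{gather}

\emph{The backward nominal orbit.} Set $y_n=x_n$ and $y_j=(F_j^0)^{-1}(y_{j+1})$. We show by backward induction that $y_j$ exists and that
\begin{gather}
d(y_j,x_j)\le(2L/\alpha)\|e_j\|.\label{eq:A6}
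\end{gather}
If this holds at $j+1$, then \eqref{eq:A5} and \eqref{eq:A4} give
\begin{gather*}
d(y_{j+1},F_j^0(x_j))\le\tfrac12L\|e_j\|+L\|e_j\|<\alpha\rho,
\end{gather*}
and $(*)$ gives the claim at $j$. Since $d(y_j,x_j)<\rho$, each nominal arc from $y_j$ lies in $U$. Thus $\Phi(x_0)=y_0$ maps $S_n$ into $N_n$. It is composed of flow maps and a projection, so it is $C^1$ on a neighborhood of the closed set $S_n$.

\emph{Injectivity.} Take distinct $x_0,x_0'\in S_n$, and put $d_j=d(x_j,x_j')$ and $\Delta_j=\|e_j-e_j'\|$. We claim that $d_j>0$ and $\Delta_j\le\vartheta d_j$ for all $j\le n$. This holds for $j=0$. Suppose that it holds at $j$. If $d_j\le\rho$, then \eqref{eq:A1}, \eqref{eq:A3} and \eqref{eq:A4} give
\begin{align*}
d_{j+1}&\ge\tfrac23\alpha d_j-L\Delta_j\ge\tfrac12\alpha d_j,\\
\Delta_{j+1}&\le\tfrac14\alpha\Delta_j+Lrd_j\le\tfrac12\alpha\vartheta d_j.
\end{align*}
If $d_j>\rho$, then $(*)$ gives $d(F_j^0(x_j),F_j^0(x_j'))\ge\alpha\rho$, and hence
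\begin{gather*}
d_{j+1}\ge\alpha\rho-2Lr>2r/\vartheta\ge\Delta_{j+1}/\vartheta.
\end{gather*}
The claim follows in both cases. Therefore $x_n\ne x_n'$, and $\Phi$ is injective on $S_n$.

\emph{The Jacobian.} Vary $x_0$ with $e_0$ fixed. The variations satisfy $\delta x_{j+1}=A_j\delta x_j$ and $\delta e_j=P_j\delta x_j$, where $P_0=0$ and
\begin{align*}
A_j&=\partial_xF_j+\partial_eF_j\,P_j,\\
P_{j+1}&=(\partial_xG_j+\partial_eG_j\,P_j)A_j^{-1}.
\end{align*}
Indeed, if $\|P_j\|\le\vartheta$, then \eqref{eq:A2} shows that $A_j$ is invertible with $\|A_j^{-1}\|\le2/\alpha$. By \eqref{eq:A1} and \eqref{eq:A4},
\begin{gather*}
\|P_{j+1}\|\le\tfrac12\|P_j\|+(2L/\alpha)\|e_j\|\le\vartheta.
\end{gather*}
Summing and using \eqref{eq:A5} gives $\sum_j\|P_j\|\le(8L/\alpha)\|e_0\|$.

Take determinants with respect to the Riemannian volume. The maps $A_j$ and $DF_j^0(y_j)$ and their inverses are uniformly bounded. The bounds on the second derivatives and \eqref{eq:A6} therefore give
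\begin{gather*}
\left|\log\frac{|\det A_j|}{|\det DF_j^0(y_j)|}\right|\le C_1(\|P_j\|+\|e_j\|).
\end{gather*}
The product of these ratios over $j<n$ is $|\det D\Phi(x_0)|$. Hence $|\det D\Phi|\ge\exp(-C_2\|e_0\|)$ on $S_n$. Since $\Phi$ is injective there, the change of variables formula yields
\begin{gather*}
\vol(N_n)\ge\vol(\Phi(S_n))\ge\exp(-C_2\|e_0\|)\,\vol(S_n),
\end{gather*}
which is \eqref{eq:vol}.\hfill$\blacksquare$

\end{document}
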